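\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{model}{Model}

\title{\bf Free walks and Euclidean mirrors:\\ a short proof for the Atlanta model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A changepoint in a time series of networks may be visible when vertices are tracked
over time and invisible once their labels are shuffled. Chen et al.\ (2026) establish
this for the Atlanta model, whose latent positions follow a stationary reflected random
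walk, through a long spectral calculation. We give a short proof of their theorem that
uses only a coupling with the free walk and the equation defining an eigenvector.
The proof allows arbitrary time-varying jump probabilities, and a refinement of it lets
the number of time points grow almost as fast as the square of the number of states.
\end{abstract}

\section{Introduction}

Euclidean mirrors reduce changepoint localization for a time series of networks to the
study of a curve. In the approach of \citet{athreya}, one computes a dissimilarity for
each pair of times and embeds the resulting matrix by classical multidimensional scaling
(CMDS). In \citet{chen24}, the authors show that a change in the drift of the latent
positions appears as a change in the slope of this embedding; related trajectories built
from second moments are studied in \citet{ezoe}. These constructions compare each vertex
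with itself at another time, so they presuppose a vertex correspondence.

In \citet{chen26}, the authors ask what survives when the correspondence is lost. Their
main result (Theorem~5 there) concerns the \emph{Atlanta model}, in which each latent
position takes $m$ steps of a stationary reflected random walk on $N$ states. With aligned
vertices, the mirror converges as $N\to\infty$ to a piecewise linear function with a knot
at the changepoint. The mirrors built from marginal distributions alone carry no trace of it.

The only earlier proof known to us is the one in Appendix~D.5 of that paper. It writes the
mean square displacement of the walk as a trace and diagonalizes the transition matrix
\citep{kouachi}. Four lemmas then evaluate the trace by means of trigonometric sums,
Vieta's formulas, and Fourier coefficients computed by residues. Finally, a two-to-infinity
perturbation theorem \citep{cape} carries the estimate from the distances to the mirror.

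We show that none of these tools is needed. A walk with a uniform starting point is unlikely
to meet the boundary within $m$ steps, so its mean square displacement is nearly the variance
of a sum of independent steps. The matrix that CMDS diagonalizes is therefore nearly of rank
one, and its leading eigenvector can be read from the eigenvector equation. The whole proof
is in Appendix~\ref{sec:pf1} and cites no outside result. The printed statement of the theorem
has a few slips of normalization and indexing; we prove the corrected form, which is the one
the original proof arrives at, and list the differences after Theorem~\ref{thm:main}.

The ingredients are classical. That a reflected diffusion looks free at short times, up to a
boundary correction, is well known in the study of porous media \citep{mitra}. The comparison
with a rank-one matrix follows \citet{chen24,chen26}, and the stability of CMDS has been studied
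in far greater generality \citep{sibson,arias}. Our extension to growing $m$ uses the method of
images; see, e.g., \citet[Section~12.3]{lpw}. The parts of the theorem that concern shuffling
and marginals already have brief proofs in \citet{chen26}, and we follow their reasoning there.

\medskip\noindent
\textbf{Notation} We write $[m]=\{1,\ldots,m\}$ and $t_i=i/m$, and identify a function on
$\{t_1,\ldots,t_m\}$ with a vector in $\RR^m$. The all-ones vector is $e$, and
$H=I-ee^\top/m$ is the orthogonal projection onto $e^\perp$. The Euclidean and spectral norms
are $\|\cdot\|$ and $\|\cdot\|_2$, and $\cD^{(2)}$ is the entrywise square of a matrix $\cD$.

\section{Vertex misalignment: dissimilarities and mirrors}

A scalar \emph{latent position process} (LPP) is a stochastic process $(X_t)$ with values in
$[0,1]$. Each of $n$ vertices receives an independent copy of it. Given these copies, two
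vertices are joined at time $t$, independently of all other pairs, with probability equal to
the product of their positions. The following are the scalar cases of the dissimilarities in
\citet{athreya} and \citet{chen26}.

\begin{definition}[Aligned and shuffled dissimilarities]\label{def:d}
For $s\neq t$, let $X_t'$ be a copy of $X_t$ independent of $X_s$. For $\alpha\in(0,1]$, set
\begin{align*}
d_{MV}^2(X_s,X_t)&=\EE(X_s-X_t)^2,\qquad
\text{ind-}d_{MV}^2(X_s,X_t)=\EE(X_s-X_t')^2,\\
\alpha\text{-}d_{MV}^2&=(1-\alpha)\,d_{MV}^2+\alpha\,\text{ind-}d_{MV}^2 .
\end{align*}
For $s=t$, all three are zero.
\end{definition}

The general definitions also minimize over a sign multiplying the second variable; for
nonnegative variables, $+1$ is a minimizer. The three dissimilarities describe, in turn,
aligned vertices, fully shuffled vertices, and a shuffled fraction $\alpha$ of the vertices.
The zero diagonal of $\text{ind-}d_{MV}$ is a convention, shared with Theorem~5 of
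\citet{chen26}: a network is always aligned with itself. We also consider the Wasserstein
distance $W_1$ between the laws of $X_s$ and $X_t$, and the absolute difference between the
expected average degrees $(n-1)(\EE X_s)^2$ and $(n-1)(\EE X_t)^2$.

\begin{definition}[CMDS and the mirror]\label{def:cmds}
Let $\cD=\cD_d$ be the matrix of dissimilarities $d(X_{t_i},X_{t_j})$, $i,j\in[m]$, and put
$\bB(\cD)=-\frac12H\cD^{(2)}H$. The first $k$ dimensions of CMDS are the columns
$\sqrt{\max(\lambda_l,0)}\,u_l$, $l\in[k]$, where $\lambda_1\geq\lambda_2\geq\cdots$ are the
eigenvalues of $\bB(\cD)$ and $u_1,u_2,\ldots$ are corresponding orthonormal eigenvectors.
The \emph{mirror} $\psi_d$ is the first column.
\end{definition}

The trace of $\bB(\cD)$ is $\sum_{i,j}\cD_{ij}^2/(2m)$, so $\lambda_1>0$ unless $\cD=0$.
Multiplying $\cD$ by a positive constant multiplies the mirror by that constant. Note that
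$\psi_{d_{MV}^2}$ uses $d_{MV}^2$ itself as the dissimilarity, and is a different object
from $\psi_{d_{MV}}$.

\section{The Atlanta model: aligned and shuffled mirrors}

We state the model of \citet{chen26} with an arbitrary sequence of jump probabilities, since
this costs nothing in the proof.

\begin{model}[Atlanta model]\label{mod:atl}
Let $N,m\geq2$, $c_A\in(0,1)$, $\delta_N=c_A/(N-1)$, and $p_1,\ldots,p_m\in[0,\frac12]$.
Let $Y_0,\xi_1,\ldots,\xi_m$ be independent, where $Y_0$ is uniform on $\{0,\ldots,N-1\}$ and
$\xi_k$ equals $1,-1,0$ with probabilities $p_k,p_k,1-2p_k$. Define
\[
Y_k=\begin{cases}
Y_{k-1}+\xi_k&\text{if }0\leq Y_{k-1}+\xi_k\leq N-1,\\
Y_{k-1}&\text{otherwise,}
\end{cases}
\qquad X_{t_k}=\delta_NY_k .
\]
\end{model}

The target of the aligned mirror is the accumulated jump probability. We write it, and its
centered version, as
\[
\psi_Z(t_i)=\frac{p_1+\cdots+p_i}{m},\qquad z=H\psi_Z .
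\]
In the \emph{changepoint case}, $p_k=p$ for $k\leq t_m^*=\lfloor t^*m\rfloor$ and
$p_k=q\neq p$ afterwards, where $t^*\in(0,1)$. If $t^*=t_m^*/m$, then $\psi_Z$ is the
piecewise linear function of \citet{chen26},
\begin{equation}\label{eq:pl}
\psi_Z(t)=p\min(t,t^*)+q\max(t-t^*,0).
\end{equation}
The theorem below, proved in Appendix~\ref{sec:pf1}, is Theorem~5 of that paper.

\begin{thm}\label{thm:main}
In Model~\ref{mod:atl}, put $a=\dfrac{c_A^2(N+1)}{6(N-1)}$. The following hold.
\begin{itemize}
\item[i.] Fix $m$ and $p_1,\ldots,p_m$, and choose the sign of the mirror so that
$z^\top\psi_{d_{MV}^2}\geq0$. As $N\to\infty$,
\[
\max_{i\in[m]}\left|\frac{N(N-1)}{2c_A^2m}\,\psi_{d_{MV}^2}(t_i)-z_i\right|=O(1/N).
\]

\item[ii.] For all $i\neq j$, $\text{\rm ind-}d_{MV}^2(X_{t_i},X_{t_j})=a$. The possible
outputs of CMDS into $m-1$ dimensions for $\text{\rm ind-}d_{MV}$ are exactly the matrices
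$\sqrt{a/2}\,\bU$, where $\bU\in\RR^{m\times(m-1)}$, $\bU^\top\bU=I$, and $e^\top\bU=0$.

\item[iii.] Let $\alpha\in(0,1]$, and let $\lambda_1$ be the largest eigenvalue of
$\bB(\cD_{d_{MV}})$. Unless $p_2=\cdots=p_m=0$, we have $\lambda_1>0$ and
\[
\psi_{\alpha\text{-}d_{MV}}=\sqrt{1-\alpha+\frac{\alpha a}{2\lambda_1}}\;\psi_{d_{MV}} .
\]
That is, every choice of $\psi_{d_{MV}}$ yields a mirror for $\alpha$-$d_{MV}$ by this
formula, and for $\alpha<1$ there are no others.

\item[iv.] The $W_1$ and expected-average-degree distances all vanish. They are therefore
realized exactly in one dimension by $\psi_{W_1}=\psi_{\mathrm{deg}}=0$.
\end{itemize}
\end{thm}

Thus the aligned mirror displays the knot of \eqref{eq:pl}, while the dissimilarities in parts
ii and iv do not depend on the jump probabilities at all. In the case excluded from part iii,
$\lambda_1=0$ and the formula is undefined.

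Beyond the general jump probabilities and the stated rate, Theorem~\ref{thm:main} differs from
the printed statement in \citet{chen26} in three places. In each, it agrees with the proof
given there.
\begin{itemize}
\item \emph{Centering.} The printed part i compares the mirror with $w\psi_Z$, $w\in\{\pm1\}$.
The entries of a mirror sum to zero, so $\psi_Z$ must be centered, as it is when the original
proof takes it to be a CMDS output. Our sign convention plays the role of $w$.
\item \emph{Indexing.} The printed model first uses $q$ at step $t_m^*$, and the original proof
first uses it at step $t_m^*+1$. Theorem~\ref{thm:main} covers both; under the former
convention the knot is at $t^*-1/m$.
\item \emph{Constants.} Where we have $a/2=c_A^2(N+1)/(12(N-1))$, the printed parts ii and iii
have $c_A(N+1)/(6(N-1))$ and $c_A(N+1)/(12(N-1))$. The value $a/2$ is forced already for $m=2$,
since two centered points at squared distance $a$ form a vector of squared norm $a/2$.
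\end{itemize}

The trace formulas of \citet{chen26} are stated for time lags below $N$, and their limit holds
$m$ fixed. A closer comparison with the free walk removes both restrictions. The next theorem,
proved in Appendix~\ref{sec:pf2}, is not needed for Theorem~\ref{thm:main}.

\begin{thm}\label{thm:rate}
In Model~\ref{mod:atl}, suppose that $\sigma^2:=\|z\|^2/m>0$ and $N\geq6\sqrt m/\sigma^2$.
With the sign convention of Theorem~\ref{thm:main},
\[
\max_{i\in[m]}\left|\frac{N(N-1)}{2c_A^2m}\,\psi_{d_{MV}^2}(t_i)-z_i\right|
\leq\frac{6\sqrt m}{\sigma^2N}.
\]
In the changepoint case, with $p,q,t^*$ fixed and $m\to\infty$, the left side tends to zero if
$m/N^2\to0$, and has positive lower limit if $m/N^2\to\infty$.
\end{thm}

\section{Conclusion and discussion}

The Atlanta mirror is asymptotically piecewise linear because variances of independent steps
add. This also explains why the dissimilarity to embed is $d_{MV}^2$ rather than $d_{MV}$.
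The boundary serves to keep the marginal distribution constant, which is what hides the
changepoint after shuffling, and its effect on the aligned mirror is negligible as long as
$m=o(N^2)$. Our results, like the theorem they reprove, concern population dissimilarities.
We have not addressed how many vertices are needed to estimate these mirrors from observed
networks when $m$ and $N$ grow together.

\appendix
\section{Proofs of the theoretical results}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pf1}

\emph{Part i.} If $z=0$, then $p_2=\cdots=p_m=0$, and the distances and the mirror all vanish.
Assume $z\neq0$. Implied constants may depend on $m$ and $p_1,\ldots,p_m$.

We first find the distances. Fix $i<j$ and let $S=\xi_{i+1}+\cdots+\xi_j$. The steps are
independent with mean zero, so
\[
\EE S^2=2(p_{i+1}+\cdots+p_j)=2m|z_i-z_j| .
\]
If $m\leq Y_0\leq N-1-m$, no step is blocked, and $Y_j-Y_i=S$. This condition fails with
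probability at most $2m/N$, and $(Y_j-Y_i)^2$ and $S^2$ always lie in $[0,m^2]$. Hence
$|\EE(Y_j-Y_i)^2-\EE S^2|\leq2m^3/N$, and for all $i,j\in[m]$,
\begin{equation}\label{eq:D}
\cD_{ij}:=\frac{N(N-1)}{2c_A^2m}\,d_{MV}^2(X_{t_i},X_{t_j})
=\frac{N}{N-1}\cdot\frac{\EE(Y_j-Y_i)^2}{2m}=|z_i-z_j|+O(1/N).
\end{equation}

Now let $\psi$ be the mirror of $\cD$, which is the rescaled mirror in the statement. Expand
$(z_i-z_j)^2=z_i^2+z_j^2-2z_iz_j$. Since $He=0$ and $Hz=z$, Equation~\eqref{eq:D} gives
\[
\bB(\cD)=zz^\top+\bR,\qquad\|\bR\|_2=O(1/N).
\]
Its largest eigenvalue $\lambda=\|\psi\|^2$ is the maximum of $(z^\top u)^2+u^\top\bR u$ over
unit vectors $u$, so $\lambda=\|z\|^2+O(1/N)$. The eigenvector equation
$\lambda\psi=\bB(\cD)\psi$ reads
\begin{equation}\label{eq:eig}
\psi=\beta z+\bR\psi/\lambda,\qquad\beta:=z^\top\psi/\lambda\geq0 .
\end{equation}
The term $\bR\psi/\lambda$ is $O(1/N)$. Taking norms gives $\beta=1+O(1/N)$, and therefore
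$\psi=z+O(1/N)$.

\medskip\noindent
\emph{Part ii.} The transition matrices of $(Y_k)$ are symmetric, so every $Y_k$ is uniform.
For $i\neq j$, it follows that
\[
\text{ind-}d_{MV}^2(X_{t_i},X_{t_j})=2\delta_N^2\Var(Y_0)=2\delta_N^2\,\frac{N^2-1}{12}=a .
\]
Thus $\bB(\cD_{\text{ind-}d_{MV}})=-\frac a2H(ee^\top-I)H=\frac a2H$. This matrix annihilates
$e$ and has eigenvalue $a/2$ on all of $e^\perp$, which is the claim.

\medskip\noindent
\emph{Part iii.} If $p_k>0$ for some $k\geq2$, then $d_{MV}(X_{t_{k-1}},X_{t_k})>0$, so
$\lambda_1>0$. By linearity and part ii,
\[
\bB(\cD_{\alpha\text{-}d_{MV}})=(1-\alpha)\,\bB(\cD_{d_{MV}})+\frac{\alpha a}{2}H .
\]
Both terms annihilate $e$, and $H$ is the identity on $e^\perp$. So the largest eigenvalue is
$(1-\alpha)\lambda_1+\alpha a/2$. Its eigenspace contains the leading eigenspace of
$\bB(\cD_{d_{MV}})$, and equals it if $\alpha<1$. The stated factor is the square root of the
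ratio of the two largest eigenvalues.

\medskip\noindent
\emph{Part iv.} Both distances vanish between variables with the same law, and every $Y_k$ is
uniform. \qed

\subsection{Proof of Theorem \ref{thm:rate}}\label{sec:pf2}

We keep the notation $S,\cD,\bR,\psi,\lambda,\beta$ of part i above, and put $\eta=\sqrt m/N$.

Let $f:\ZZ\to\{0,\ldots,N-1\}$ be the $2N$-periodic function whose values at $0,\ldots,2N-1$ are
\[
0,\,1,\,\ldots,\,N-1,\,N-1,\,\ldots,\,1,\,0 .
\]
For every $x$, the values $f(x-1)$ and $f(x+1)$ are $\max(f(x)-1,0)$ and $\min(f(x)+1,N-1)$ in
some order. The steps are symmetric, so $f(Y_i+\xi_{i+1}+\cdots+\xi_k)$, $k\geq i$, is a Markov
chain with the same transitions as $(Y_k)$. Hence $(Y_i,Y_j)$ has the law of $(Y_i,f(Y_i+S))$,
where $Y_i$ is uniform and independent of $S$.

Since $f$ is $1$-Lipschitz, $|f(Y_i+S)-Y_i|\leq|S|$. Equality holds when $0\leq Y_i+S\leq N-1$,
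and given $S$, this condition fails for at most $|S|$ values of $Y_i$. Therefore
\[
0\leq\EE S^2-\EE(Y_j-Y_i)^2\leq\frac{\EE|S|^3}{N}\leq\frac{\sqrt3\,m^{3/2}}{N}\leq2m\eta,
\]
where we used Cauchy--Schwarz with $\EE S^2\leq m$ and $\EE S^4\leq m+3m(m-1)\leq3m^2$.
Write $r=|z_i-z_j|\leq\frac12$. By the definition of $\cD$ in \eqref{eq:D},
\[
r-\eta\leq\cD_{ij}\leq r+\frac{r}{N-1}\leq\min(r+\eta,1),
\]
so $|\cD_{ij}^2-r^2|\leq\frac32\eta$. The absolute row sums of $H$ are at most $2$. Thus every
entry of $\bR$ is at most $3\eta$ in absolute value, and $\|\bR\|_2\leq3m\eta$.

The hypothesis says that $6\eta\leq\sigma^2$, so $\lambda\geq m\sigma^2-3m\eta\geq m\sigma^2/2$.
The inner product of \eqref{eq:eig} with $\psi/\lambda$ gives
$1=\beta^2+\psi^\top\bR\psi/\lambda^2$. As $\beta\geq0$,
\[
|\beta-1|\leq|\beta^2-1|\leq\|\bR\|_2/\lambda\leq6\eta/\sigma^2 .
\]
Each $z_i$ is the average over $j$ of $z_i-z_j$, so $|z_i|\leq\frac12$ and $\sigma\leq\frac12$.
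The $i$th coordinate of \eqref{eq:eig} and Cauchy--Schwarz now give
\[
|\psi_i-z_i|\leq\frac{|\beta-1|}{2}+3\eta\sqrt{\frac m\lambda}
\leq\frac{3\eta}{\sigma^2}+\frac{3\sqrt2\,\eta}{\sigma}\leq\frac{6\eta}{\sigma^2},
\]
which is the stated bound.

In the changepoint case, $\sigma^2$ converges as $m\to\infty$ to the variance of the function
\eqref{eq:pl} at a uniform point of $[0,1]$. This is positive, as the function is continuous
and nonconstant. So the bound applies and tends to zero when $m/N^2\to0$. If instead
$m/N^2\to\infty$, then $d_{MV}^2\leq c_A^2$ gives $\max_{i,j}\cD_{ij}\leq N^2/(2m)\to0$. The
entries of $\bB(\cD)$ then tend to zero uniformly, so $\lambda/m\to0$ and
\[
\max_{i\in[m]}|\psi_i-z_i|\geq\frac{\|z\|-\|\psi\|}{\sqrt m}=\sigma-o(1).
\]
This completes the proof. \qed

\end{document}
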